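# Negative Weights and Minimax Forecasting for Time-Varying Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

SUMMARY

This paper determines how accurately a time-varying VAR(∞) can be forecast one step ahead, and what negative weights are worth when averaging towards that limit. The model has fixed dimension, no intercept and independent sub-Gaussian innovations. Its autoregressive and moving average coefficients are Hölder smooth of order $\beta\ge1/2$ in time, and their Hölder norms beyond lag $s$ have root sum of squares $O(s^{-\alpha})$, $\alpha>1/2$. The minimax excess forecast risk is of order $T^{-2\gamma/(2\gamma+1)}$ with $\gamma=\min(\alpha,\beta)$, up to a factor $\log^2T$ when $\alpha=\beta$. We then combine local polynomial VAR forecasts over lag orders $s$ and bandwidths $l$ with $s^2\log^3T\le Tl$, using nonrandom weights that may depend on the true model. For every fixed bound $\nu$ on the total negative weight, we find the exact worst-case rate of the best combination. For simplex weights, $\gamma$ is replaced by $(1/\alpha+1/\beta)^{-1}$. The rate improves by a power of $T$ each time $\nu$ reaches an integer, is unchanged in between, and never reaches the minimax rate. Under geometric decay, each unit of negative weight turns a logarithmic loss into its logarithm. Given bounds on the class constants, a data-driven signed average attains the minimax rate up to logarithmic factors without knowledge of $\alpha$ or $\beta$.

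KEY WORDS: Forecast combination; Minimax rate; Negative weight; Structural change

JEL Classification codes: C14, C32, C53.

# 1 Introduction

A forecaster who fits a vector autoregression (VAR) to an evolving economy must decide how many lags to include and how much of the past to trust. Sun, Chen & Gao (2025) approach the first decision by time-varying model averaging (TVMA). They fit local linear VARs of several orders with one bandwidth, and show that their weights asymptotically match the best weights in the unit simplex for a local in-sample loss. Like other optimality theorems descending from Hansen (2007), this result measures an average against other averages. It leaves open how well the series can be forecast, and whether the best average comes close.

Each of the two difficulties is understood in isolation. For autoregressions of fixed order with $\beta$-smooth coefficients, the minimax rate is $T^{-2\beta/(2\beta+1)}$ (Giraud et al., 2015; Roueff & Sanchez-Perez, 2018). For stationary autoregressions of infinite order, the trade-off between omitted lags and estimation error is described by Shibata (1980) and Ing & Wei (2003). When both are present, Ding & Zhou (2023) obtain asymptotically optimal forecasts from sieve autoregressions of diverging order. In a setting with independent data, Capponi et al. (2025) select a model and a window jointly. For a single lag order $s$ and bandwidth $l$, the natural risk bound is $s^{-2\alpha}+l^{2\beta}+s/(Tl)$, in which the two difficulties compound.

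We show that they need not compound. Distant lags have small coefficients, so these coefficients also move little and can be estimated from long windows. If $\widehat\mu(s,l)$ is the forecast with $s$ lags and bandwidth $l$, this suggests

$$\widehat\mu(s_1,l_1)+\widehat\mu(s_2,l_2)-\widehat\mu(s_1,l_2),\qquad s_1<s_2,\quad l_1<l_2 .$$

The long window is used only to measure what the extra lags add. This combination has a weight of $-1$, and we prove that such weights are necessary.

Our results concern the mean squared error of the next observation of the same series. They assume fixed dimension, no intercept, independent sub-Gaussian innovations, and Hölder norms of order $\beta\ge1/2$ whose tails over the lags decay at rate $\alpha>1/2$.

(i). The minimax rate is governed by $\min(\alpha,\beta)$, with a logarithmic gap only at $\alpha=\beta$. The forecaster therefore pays for the harder of the two problems and not for both (Theorem 1).

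(ii). For nonrandom oracle weights over all candidates with $s^2\log^3T\le Tl$, we find the exact worst-case rate under every fixed budget of negative weight (Theorems 2 and 4). Its exponent is a step function of the budget, and the simplex loses a power of $T$ under polynomial decay. In coefficient loss, the same power is lost by all data-dependent simplex weights at a common nonrandom bandwidth (Proposition 1).

(iii). A penalized criterion selects signed weights without knowing $\alpha$ or $\beta$, provided its tuning constant is large enough. It attains the minimax rate when $\alpha<\beta$. When $\alpha>\beta$ it pays a logarithmic factor, which we show to be the necessary price of adaptation (Theorem 3).

Several ingredients come from elsewhere. Our signed sums are the combination technique of Smolyak (1963) and Griebel et al. (1992). The gain from mixed smoothness is known in function and evolutionary spectrum estimation (Neumann & von Sachs, 1997), and coefficient-specific bandwidths appear in Fan & Zhang (1999). Negative combination weights are studied by Radchenko et al. (2023), Beck et al. (2023) and Zou et al. (2025). For nested regressions, Peng (2023) shows that relaxing the simplex can improve the rate when signal-to-noise ratios are not monotone. To our knowledge, the minimax forecasting rate for the present model and the exact dependence of the rate on the budget are new.

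Section 2 sets out the model and the signed averages. Section 3 gives the results for polynomial decay and Section 4 those for geometric decay. Section 5 concludes, and Appendices A, B and C contain the proofs.

# 2 Signed time-varying model averaging

## 2.1 Model framework

Let the $K$-dimensional process $y_t$ satisfy

$$y_t=\sum_{j=1}^\infty A_j(\tau_t)y_{t-j}+\omega(\tau_t)u_t,\qquad \tau_t=t/T,\quad t\le T, \tag{2.1}$$

where the $K\times K$ functions $A_j$ and $\omega$ are held at their time-zero values for $\tau<0$. Put $\Sigma=\omega\omega'$, $\mathbf A(\tau)=(A_1(\tau),A_2(\tau),\dots)'$ and $\mathbf z_t=(y_{t-1}',y_{t-2}',\dots)'$. We observe $y_1,\dots,y_{T-1}$ and forecast $y_T$, whose conditional mean is $\mu_T=\mathbf A(1)'\mathbf z_T$. The excess risk of a forecast $\widehat y$ is

$$R_T(\widehat y)=\mathbb E\|y_T-\widehat y\|^2-\operatorname{trace}\Sigma(1)=\mathbb E\|\widehat y-\mu_T\|^2 .$$

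Here $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ will be the operator norm. Weighting the loss by $\Sigma(1)^{-1}$ would change only constants below.

Fix a degree $p\ge0$ and a kernel $k$, and let $b(v)=(1,v,\dots,v^p)'$. For lag order $s$ and bandwidth $l$, write $n=Tl$, $v_t=(T-t)/n$, $k_t=k(v_t)/n$ and $x_t=b(v_t)\otimes(y_{t-1}',\dots,y_{t-s}')'$. Define

$$\widehat G=\sum_{t<T}k_tx_tx_t'+T^{-1}I,\qquad \widehat g=\sum_{t<T}k_tx_ty_t',\qquad \widehat\Theta=\widehat G^{-1}\widehat g. \tag{2.2}$$

The small ridge ensures that all moments exist. The *level part* of $\widehat\Theta$ consists of its first $Ks$ rows, padded with zeros. We denote it by $\widehat{\mathbf A}(s,l)$. The candidate forecast is $\widehat\mu(s,l)=\widehat{\mathbf A}(s,l)'\mathbf z_T$, with $\widehat\mu(0,l)=0$. The case $p=1$ gives local linear VARs.

A candidate is *admissible* if

$$0<l\le1/2,\qquad s^2\log^3T\le Tl. \tag{2.3}$$

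Up to the logarithm, this is the requirement $S(Tl)^{-1/2}\to0$ of Sun, Chen & Gao (2025).

## 2.2 Signed weights and a penalized weight choice criterion

For $\nu\ge0$, let $\mathcal W(\nu)$ be the set of finitely supported nonrandom weights on admissible candidates such that

$$\sum w_{s,l}=1,\qquad \sum\max(-w_{s,l},0)\le\nu .$$

Thus $\mathcal W(0)$ is the simplex. Write $\widehat\mu(\mathbf w)=\sum w_{s,l}\widehat\mu(s,l)$. For $0=s_0<s_1<\dots<s_q$, the *staircase forecast*

$$\sum_{i=1}^q\{\widehat\mu(s_i,l_i)-\widehat\mu(s_{i-1},l_i)\} \tag{2.4}$$

has weights in $\mathcal W(q-1)$ whenever every $(s_i,l_i)$ is admissible.

To choose signed weights from data, call $(i,m)$ with $i\ge0$, $m\ge1$ a *cell*, and call it admissible if $(2^i,2^{-m})$ is. For a function $F(s,l)$, put

$$\Box_{im}F=F(2^i,2^{-m})-F(\lfloor2^{i-1}\rfloor,2^{-m})-F(2^i,2^{1-m})+F(\lfloor2^{i-1}\rfloor,2^{1-m}),$$

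omitting the last two terms when $m=1$. Any set $\mathcal I$ of admissible cells defines a forecast $\widehat\mu_{\mathcal I}=\sum_{(i,m)\in\mathcal I}\Box_{im}\widehat\mu$. Its weights are integers, and they sum to one once the remainder is given to the zero forecast. We select $\widehat{\mathcal I}$ by minimizing

$$\sum_{(i,m)\notin\mathcal I}\|\Box_{im}\widehat{\mathbf A}\|^2+\sum_{(i,m)\in\mathcal I}\lambda_{im}^2,\qquad \lambda_{im}=\lambda\Big(\frac{2^i+\log T}{T2^{-m}}\Big)^{1/2}, \tag{2.5}$$

where both sums run over admissible cells. The solution keeps a cell when $\|\Box_{im}\widehat{\mathbf A}\|>\lambda_{im}$. This is block thresholding in the sense of Cai (1999).

# 3 Asymptotic properties

For a matrix function $f$ on $[0,1]$, let $\|f\|_\beta$ be the sum of the supremum norms of its derivatives of orders $0,\dots,\lceil\beta\rceil-1$ and the Hölder constant of the last one, with exponent $\beta-\lceil\beta\rceil+1$. Matrices are measured here in operator norm. For a sequence $x=(x_j)$, define

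$$\|x\|_*=\sup_{s\ge0}\,(1+s)^\alpha\Big(\sum_{|j|\ge s}\rho^{-2|j|}|x_j|^2\Big)^{1/2},$$

where $|x_j|$ is $\|x_j\|_\beta$ for functions and the ordinary norm for constant matrices. Fix $\alpha>1/2$, $\beta\ge1/2$, $0<\rho\le1$ and $L\ge1$. Define $\Psi_j$ by $\sum_{j\ge0}\Psi_j(\tau)z^j=\{I-\sum_{j\ge1}A_j(\tau)z^j\}^{-1}$.

**Condition (C.1).** *$\|(A_j)_{j\ge1}\|_*\le L$ and $\|(\Psi_j)_{j\ge1}\|_*\le L$.*

**Condition (C.2).** *$\|\omega\|_\beta\le L$ and $\Sigma(\tau)\ge L^{-1}I$. The coordinates $u_{t,i}$ are independent over $t$ and $i$, with mean zero, variance one and $\mathbb E\exp\{u_{t,i}^2/(4L)\}\le2$.*

**Condition (C.3).** *The kernel is nonnegative and Lipschitz on $[0,1]$, has positive integral, and vanishes elsewhere. Also $\beta\le p+1$.*

Let $\mathcal M=\mathcal M(\alpha,\beta,\rho,L)$ be the class of models satisfying (C.1) and (C.2). Condition (C.3) is assumed throughout, and all statements hold for sufficiently large $T$. In this section $\rho=1$.

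**Remark 1.** *Condition (C.1) asks that the time derivatives of the coefficients decay with the lag, as in Example 2.13 of Ding & Zhou (2023). The bound on $\Psi_j$ is a quantitative stability requirement. Lemma A.1 shows that (2.1) has a unique solution with bounded second moments.*

## 3.1 Minimax rate

**Theorem 1.** *Let $\rho=1$ and $\gamma=\min(\alpha,\beta)$. If $\alpha\ne\beta$, then*

$$\inf_{\widehat y}\ \sup_{\mathcal M}R_T(\widehat y)\asymp T^{-2\gamma/(2\gamma+1)}, \tag{3.1}$$

*where the infimum is over all forecasts. If $\alpha=\beta$, the lower bound holds and the upper bound holds with an extra factor $\log^2T$. The upper bounds are attained by $\widehat\mu_{\mathcal I}$ for a nonrandom set $\mathcal I$.*

When $\alpha>\beta$, the rate is that of a time-varying AR(1), so infinitely many lags cost only a constant. When $\alpha<\beta$, it is the rate for a stationary process, so structural change costs only a constant.

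## 3.2 The exact value of negative weight

For an integer $q\ge1$, define

$$S_q=\sum_{i=0}^{q-1}\Big(\frac\alpha\beta\Big)^i,\qquad \frac1{\gamma_q}=\frac1\beta+\frac1{\alpha S_q}. \tag{3.2}$$

Then $1/\gamma_1=1/\alpha+1/\beta$, and $\gamma_q$ increases strictly to $\min(\alpha,\beta)$.

**Theorem 2.** *Let $\rho=1$. Fix $\nu\ge0$ and put $q=\lfloor\nu\rfloor+1$. Then*

$$\sup_{\mathcal M}\ \inf_{\mathbf w\in\mathcal W(\nu)}R_T(\widehat\mu(\mathbf w))\ \asymp\ \inf_{\mathbf w\in\mathcal W(\nu)}\ \sup_{\mathcal M}R_T(\widehat\mu(\mathbf w))\ \asymp\ T^{-2\gamma_q/(2\gamma_q+1)}. \tag{3.3}$$

*The rate is attained by a staircase forecast with $q$ steps.*

The first expression in (3.3) lets the weights depend on the true model. At $\nu=0$ it is the worst-case risk of the simplex oracle, with access to every admissible bandwidth. This oracle is no better in rate than one well-chosen candidate. A budget of $0.99$ still leaves the rate unchanged, while a budget of $1$ improves it by a power of $T$. The table lists the exponent of $1/T$ for $\beta=2$.

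| | $0\le\nu<1$ | $1\le\nu<2$ | $2\le\nu<3$ | Minimax |
|---|---|---|---|---|
| $\alpha=1$ | 4/7 | 12/19 | 28/43 | 2/3 |
| $\alpha=2$ | 2/3 | 8/11 | 3/4 | 4/5, up to logarithms |
| $\alpha=4$ | 8/11 | 24/31 | 56/71 | 4/5 |

**Remark 2.** *Theorem 2 is a worst-case statement, and its least favourable model changes with $T$. It does not cover weights computed from the same data. Such weights can encode other forecasts: when $K=1$, every number between two candidate forecasts is a convex combination of them. The next result covers data-dependent weights at a common bandwidth, using coefficient loss.*

**Proposition 1.** *Let $\rho=1$ and let $l=l_T\le1/2$ be nonrandom. Let $(\widehat w_s)$ be any data-dependent simplex weights on the lag orders admissible at $l$. Then*

$$\sup_{\mathcal M}\mathbb E\Big\|\sum_s\widehat w_s\widehat{\mathbf A}(s,l)-\mathbf A(1)\Big\|^2\ge c\,T^{-2\gamma_1/(2\gamma_1+1)} .$$

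This applies to the TVMA criterion with any penalty, used with the candidates (2.2). The upper bounds in this paper also hold in coefficient loss, so signed weights improve on all these estimators by a power of $T$.

## 3.3 Data-driven weights

**Theorem 3.** *(i) Fix $\alpha_0>1/2$. There is $\lambda_0$, depending only on $\alpha_0,L,K,p$ and $k$, with the following property. For every fixed $\lambda\ge\lambda_0$, $\alpha\ge\alpha_0$ and $\beta\in[1/2,p+1]$, with $\rho=1$,*

$$\sup_{\mathcal M}R_T(\widehat\mu_{\widehat{\mathcal I}})\le C\begin{cases}T^{-2\alpha/(2\alpha+1)},&\alpha<\beta,\\ T^{-2\beta/(2\beta+1)}\log^2T,&\alpha=\beta,\\ (\log T/T)^{2\beta/(2\beta+1)},&\alpha>\beta.\end{cases}$$

*(ii) Suppose a forecast has risk $O(T^{-\kappa})$ under standard Gaussian white noise for some $\kappa>2\beta/(2\beta+1)$. Then its maximal risk over $\mathcal M$ is at least $c(\log T/T)^{2\beta/(2\beta+1)}$.*

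White noise belongs to every class. Part (ii) therefore shows that the logarithm for $\alpha>\beta$ must be paid by any forecast that converges polynomially faster on a smoother class. This is the phenomenon of Lepskii (1990) and Brown & Low (1996).

# 4 Geometrically decaying coefficients

The case $\rho<1$ describes coefficients that decay like those of a stable, invertible VARMA model. Let $\log_{(q)}$ denote the $q$-fold iterated logarithm.

**Theorem 4.** *Let $\rho<1$. The minimax risk over $\mathcal M$ is of order $T^{-2\beta/(2\beta+1)}$ and is attained by $\widehat\mu_{\mathcal I}$ for a nonrandom $\mathcal I$. For fixed $\nu\ge0$ and $q=\lfloor\nu\rfloor+1$, both risks in (3.3) are of order*

$$\big(\log_{(q)}T/T\big)^{2\beta/(2\beta+1)} .$$

With $\beta=2$, the simplex oracle attains $(\log T/T)^{4/5}$. The three-term forecast of the Introduction attains $(\log\log T/T)^{4/5}$, and five terms give $(\log\log\log T/T)^{4/5}$. No fixed budget gives $T^{-4/5}$.

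# 5 Conclusion

Under Conditions (C.1)–(C.3), lag uncertainty and structural change need not compound. They do compound for the simplex oracle, and they are separated step by step as whole units of negative weight are allowed. The results are about rates, and we have not studied finite-sample performance. Time-varying intercepts, heavy-tailed or conditionally heteroscedastic innovations, and the exact logarithmic factor at $\alpha=\beta$ remain open.

# Appendix A: Expansion of the candidate forecasts

Constants are uniform over $\mathcal M$ and over admissible candidates. We write $X=O_L(x)$ if $(\mathbb E\|X\|^d)^{1/d}\le C_dx$ for every fixed $d$ and all large $T$. The projection $P_s$ keeps the first $s$ lags, $Q_s=I-P_s$, and $\|x\|_1$ is the sum of the norms of the lag blocks of $x$. Put $a_s=\rho^s(1+s)^{-\alpha}$.

We will use

$$\sum_{|j|\ge s}\rho^{-|j|}|x_j|\le C(1+s)^{1/2-\alpha}\|x\|_*,\qquad \|x*x'\|_*\le C\|x\|_*\|x'\|_*, \tag{A.1}$$

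where $x*x'$ is the convolution of two sequences. The first bound is Cauchy–Schwarz on dyadic blocks. For the second, use $\rho^{-|j|}\le\rho^{-|i|}\rho^{-|j-i|}$, note that $|j|\ge s$ forces $|i|\ge s/2$ or $|j-i|\ge s/2$, and apply Young's inequality.

The Hanson–Wright inequality (Rudelson & Vershynin, 2013) states that, for independent centred sub-Gaussian coordinates,

$$\mathbb P\{|u'Mu-\mathbb Eu'Mu|>C(\|M\|\sqrt x+\|M\|_{\rm op}x)\}\le2e^{-x}.$$

It extends by truncation to the finite-rank forms in infinitely many coordinates used here. Let $(f_{it})_{t\in I}=F_iu$, $i=1,2$, be scalar processes with $\operatorname{Var}f_{1t}\le C$ and $\|F_2\|_{\rm op}\le C$. For $|c_t|\le\bar c$, the sum $U=\sum_{t\in I}c_t(f_{1t}f_{2t}-\mathbb Ef_{1t}f_{2t})$ then satisfies

$$U=O_L(\bar c\sqrt{|I|}),\qquad \mathbb P\{|U|>C\bar c(\sqrt{|I|x}+\|F_1\|_{\rm op}x)\}\le2e^{-x}. \tag{A.2}$$

Let $\widetilde y_t(\tau)=\sum_h\Psi_h(\tau)\omega(\tau)u_{t-h}$ be the process frozen at $\tau$. Let $\Gamma(\tau)$ be the block Toeplitz covariance operator of its infinite past. By (A.1), its blocks have $*$-norm at most $C$, so $\Gamma$ has bounded Hölder norm as an operator-valued function. Its spectral density and the inverse of that density are bounded, so $cI\le\Gamma(\tau)\le CI$.

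**Lemma A.1.** *(i) Model (2.1) has a unique $L^2$-bounded solution $y=\mathcal Bu$. It is causal and $\|\mathcal B\|_{\rm op}\le C$. In particular, $D'\mathbf z_T=O_L(\|D\|)$ for nonrandom $D$ with at most $K$ columns.*

*(ii) For $1\le s,t\le T$, the covariance matrices of $(y_{t-i})_{i=0}^s$ and $(\widetilde y_{t-i}(\tau_t))_{i=0}^s$ differ by at most $C\sqrt{s/T}$ in operator norm.*

*(iii) Let $1\le s\le T/4$. Let $V,V^\circ$ be random, supported on the first $s$ lags, with at most $K$ columns, and let $V^\circ$ be a function of $(u_t)_{t\le T-2s}$. If $V^\circ=O_L(x)$ and $V-V^\circ=O_L(x/\sqrt s)$, then $V'\mathbf z_T=O_L(x)$.*

*Proof.* (i) Lower triangular block matrices form a Banach algebra under the norm $\sum_h\sup_t\|M_{t,t-h}\|_{\rm op}$, which dominates the operator norm. Let $\mathcal A$ have identity diagonal and blocks $-A_j(\tau_t)$ at $(t,t-j)$. Let $\mathcal P$ have blocks $\Psi_j(\tau_t)$ there. Comparing $A_{j-i}(\tau_{t-i})$ with $A_{j-i}(\tau_t)$ shows that $\mathcal P\mathcal A-I$ has norm at most $C\sum_i\|\Psi_i\|_\beta\min(1,\sqrt{i/T})$. This tends to zero uniformly by (A.1). Hence $(\mathcal P\mathcal A)^{-1}\mathcal P$ is a left inverse of $\mathcal A$ with bounded norm. It is also a right inverse, since $\mathcal A$ is unit triangular. The last claim follows because the moments of a linear form in $u$ are bounded in terms of its variance.

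(ii) Put $\tau=\tau_t$ and $d_r=y_r-\sum_jA_j(\tau)y_{r-j}-\omega(\tau)u_r$. Then

$$y_r-\widetilde y_r(\tau)=\sum_h\Psi_h(\tau)d_{r-h}.$$

By (2.1) and $\beta\ge1/2$, we can write $d_r=\sqrt{(t-r)/T}\,d_r^*$ for $r\le t$, where $u\mapsto d^*$ has bounded norm. The map from $d^*$ to $(y_{t-i}-\widetilde y_{t-i}(\tau))_{i=0}^s$ has entries $\Psi_h(\tau)\sqrt{(i+h)/T}$. The part with $h\le s$ has operator norm $O(\sqrt{s/T})$. The rest has squared Frobenius norm at most $C(s/T)\sum_hh\|\Psi_h\|_\beta^2$, and the last sum is bounded because $\alpha>1/2$. This proves (ii). Taking $s=1$ also gives $y_t-\widetilde y_t(\tau_t)=O_L(T^{-1/2})$.

(iii) Let $z=P_s\mathbf z_T$, and let $z^\circ$ be its conditional mean given $(u_t)_{t\le T-2s}$. By the last bound, each block of $z^\circ$ is $O_L(T^{-1/2}+s^{-\alpha})=O_L(s^{-1/2})$. Thus $z^\circ=O_L(1)$, while $z=O_L(\sqrt s)$. Write

$$V'z=V^{\circ\prime}(z-z^\circ)+V^{\circ\prime}z^\circ+(V-V^\circ)'z .$$

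The vector $z-z^\circ$ is a bounded linear image of innovations independent of $V^\circ$, so the first term is $O_L(x)$. Hölder's inequality handles the other two. ∎

The next lemma is a version of the inequality of Baxter (1962). Put $\bar a_s=(1+s)^{-\alpha}$ if $\rho=1$. If $\rho<1$, put $\bar a_s=\bar\rho^{\,s}$, where $\bar\rho\in(\rho,1)$ is the constant produced by the proof.

**Lemma A.2.** *Let $G$ be a symmetric block Toeplitz operator with $cI\le G\le CI$, whose blocks $G_{[h]}$ have $*$-norm at most $C$. Let $G_s$ be its section on the first $s$ lags, and put $X_s=G_s^{-1}P_sf$ with $X_0=0$. Then, for $0\le s\le S$,*

$$\|X_S\|_1\le C\|f\|_*,\qquad \|X_S-X_s\|\le C\bar a_s\|f\|_* .$$

*Proof.* Take $\|f\|_*=1$ and write $X=X_S$. Since $X_s$ is the $G$-orthogonal projection of $X$ on the first $s$ lags, $\|X-X_s\|\le C\|Q_sX\|$. It suffices to show $\|Q_sX\|\le C\bar a_s$, which also bounds $\|X\|_1$. Choose a constant $c_1>0$ such that $H=I-c_1G_S$ has $\|H\|_{\rm op}\le c_0<1$. Then $X=HX+c_1P_Sf$.

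Suppose $\rho=1$. Choose $\delta>0$ with $c_0(1-\delta)^{-\alpha}<1$ and put $s'=\lceil(1-\delta)s\rceil$. The operator $Q_sHP_{s'}$ involves only blocks with $|h|\ge\delta s$, so Young's inequality gives

$$\|Q_sX\|\le c_0\|Q_{s'}X\|+C(1+s)^{-\alpha}(1+\|X\|_1).$$

The finite number $m=\max_s(1+s)^\alpha\|Q_sX\|$ therefore satisfies $m\le C(1+\|X\|_1)$. For every $J$, we also have $\|X\|_1\le\sqrt J\|X\|+CJ^{1/2-\alpha}m$, and $\|X\|\le C$. A large fixed $J$ gives $m\le C$.

Suppose $\rho<1$ and let $D=\operatorname{diag}(e^{\epsilon j})$. For a small constant $\epsilon>0$ with $e^\epsilon<1/\rho$,

$$\|DHD^{-1}-H\|_{\rm op}\le c_1\sum_h\|G_{[h]}\|_{\rm op}(e^{\epsilon|h|}-1)\le(1-c_0)/2 .$$

Hence $\|DX\|\le C\|Df\|\le C$. Take $\bar\rho=e^{-\epsilon}$. ∎

Define the population counterparts of (2.2) by

$$G=\int_0^1k(v)\,b(v)b(v)'\otimes\Gamma(1-lv)\,dv,\qquad g=\int_0^1k(v)\,b(v)\otimes(\Gamma\mathbf A)(1-lv)\,dv,$$

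and $\Theta=G_s^{-1}P_sg$. With coordinates grouped by lag, $G$ satisfies the assumptions of Lemma A.2 and $\|g\|_*\le C$. Hence $\|\Theta\|_1\le C$. Let $\overline{\mathbf A}(s,l)$ be the level part of $\Theta$. It is defined for all $s\ge0$ and $0<l\le1/2$, and is zero for $s=0$.

**Lemma A.3.** *We have $\overline{\mathbf A}(s,l)=\mathbf A_s(1)+B(s,l)$, where $\mathbf A_s(1)$ does not depend on $l$, $B(0,l)=0$, and*

$$\|\mathbf A_s(1)-\mathbf A(1)\|\le Ca_s,\qquad \|B(S,l)-B(s,l)\|\le C\bar a_sl^\beta\quad(0\le s\le S).$$

*Proof.* Let $\mathbf A_s=\Gamma_s^{-1}P_s\Gamma\mathbf A$ be the frozen VAR($s$) coefficient, with $\mathbf A_0=0$. Then

$$\mathbf A_s-\mathbf A=(\Gamma_s^{-1}P_s\Gamma-I)Q_s\mathbf A .$$

The operator in parentheses has Hölder norm bounded uniformly in $s$. So $\mathbf A_s-\mathbf A$ has Hölder norm $O(a_s)$ as an $\ell^2$-valued function.

Let $E_s(v)$ and $E(v)$ be the remainders of the Taylor expansions of $\mathbf A_s(1-lv)$ and $\mathbf A(1-lv)$ at $v=0$, of degree $\lceil\beta\rceil-1\le p$. Then $\|E(v)\|_*\le Cl^\beta$ and $\|E_s(v)-E(v)\|\le Ca_sl^\beta$.

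We have $P_s\Gamma\mathbf A=\Gamma_s\mathbf A_s$, and the fit reproduces polynomials of degree $p$. Therefore $B(s,l)$ is the level part of $G_s^{-1}P_sf_s$, where

$$f_s=\int_0^1k(v)\,b(v)\otimes\Gamma(1-lv)E_s(v)\,dv .$$

Define $f$ in the same way from $E$. Then $\|f_s-f\|\le Ca_sl^\beta$, and $\|f\|_*\le Cl^\beta$ by (A.1). Lemma A.2 applied to $f$ finishes the proof. ∎

**Lemma A.4.** *For an admissible candidate with $s\ge1$, let $\Delta=\widehat{\mathbf A}(s,l)-\overline{\mathbf A}(s,l)$. Then $\|\widehat G^{-1}\|_{\rm op}=O_L(1)$, both $\Delta$ and $\Delta'\mathbf z_T$ are $O_L(\sqrt{s/n})$, and*

$$\mathbb P\{\|\Delta\|>C\sqrt{(s+\log T)/n}\}\le T^{-5}.$$

*Proof.* Lemma A.1(ii) and a Riemann sum approximation give

$$\|\mathbb E\widehat G-G_s\|_{\rm op}+\|\mathbb E\widehat g-P_sg\|\le C(\sqrt{s/T}+n^{-1})\le C\sqrt{s/n}.$$

Fix any $D$. By (A.2), all entries of $\widehat G-\mathbb E\widehat G$ and $\widehat g-\mathbb E\widehat g$ are at most $C_D\sqrt{\log T/n}$ outside an event of probability $T^{-D}$. Since $s\sqrt{\log T/n}\to0$, we have $\widehat G\ge cI$ outside that event. Also $\widehat G\ge T^{-1}I$ always. This proves the first claim.

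Put $\eta_t=y_t-\Theta'x_t$. Then $\widehat\Theta-\Theta=\widehat G^{-1}\zeta$, where

$$\zeta=\sum_tk_tx_t\eta_t'-T^{-1}\Theta,\qquad\|\mathbb E\zeta\|\le C\sqrt{s/n}.$$

Because $\|\Theta\|_1\le C$, each coordinate process of $\eta_t$ is a bounded linear image of $u$. Applying (A.2) entrywise gives $\zeta=O_L(\sqrt{s/n})$, and hence the same bound for $\Delta$.

For a unit vector $e$, the process $e'x_t$ has bounded variance and is a linear image of $u$ with norm $O(\sqrt s)$. Apply (A.2) with $x=C(s+\log T)$, over a $1/2$-net of the sphere with at most $5^{(p+1)Ks}$ points. Since $sx\le Cn$, this gives the probability bound.

Finally, define $\widehat G^\circ$ and $\zeta^\circ$ by deleting the terms with $t>T-2s$. The deleted terms have means of norm $O(s/n)$. By (A.2),

$$\zeta-\zeta^\circ=O_L(s/n),\qquad\|\widehat G-\widehat G^\circ\|_{\rm op}=O_L(s^{3/2}/n).$$

The argument above also gives $\|(\widehat G^\circ)^{-1}\|_{\rm op}=O_L(1)$, so $(\widehat G^\circ)^{-1}\zeta^\circ=O_L(\sqrt{s/n})$. Moreover,

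$$\widehat G^{-1}\zeta-(\widehat G^\circ)^{-1}\zeta^\circ=\widehat G^{-1}\{\zeta-\zeta^\circ-(\widehat G-\widehat G^\circ)(\widehat G^\circ)^{-1}\zeta^\circ\}=O_L(s/n).$$

As $s/n\le n^{-1/2}$, Lemma A.1(iii) applies with $x=\sqrt{s/n}$. ∎

# Appendix B: Upper bounds

Each argument below also bounds the coefficient loss, on omitting multiplication by $\mathbf z_T$.

**Staircase forecasts (Theorems 2 and 4).** In (2.4) the terms $\mathbf A_{s_i}(1)$ telescope. Lemmas A.3 and A.4 therefore bound the root risk by

$$C\Big[a_{s_q}+\sum_{i=1}^q\Big\{\bar a_{s_{i-1}}l_i^\beta+\sqrt{s_i/(Tl_i)}\Big\}\Big]. \tag{B.1}$$

For $\rho=1$, put $r=T^{-2\gamma_q/(2\gamma_q+1)}$. By (3.2),

$$\Lambda:=Tr^{1+1/(2\beta)}=r^{-1/(2\alpha S_q)} .$$

Define $\sigma_0=1$, $\sigma_i=\Lambda^{S_i}$ and $l_i=\sigma_i/(Tr)$. Since $\sigma_i=\Lambda\sigma_{i-1}^{\alpha/\beta}$,

$$\sigma_{i-1}^{-\alpha}l_i^\beta=\sqrt r,\qquad \sigma_i/(Tl_i)=r,\qquad\sigma_q^{-\alpha}=\sqrt r. \tag{B.2}$$

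It follows that $l_i^\beta=(\sigma_{i-1}/\sigma_q)^\alpha\to0$ and $\sigma_i^2/(Tl_i)\le r^{1-1/(2\alpha)}$. With $s_i=\lceil\sigma_i\rceil$ for $i\ge1$, the candidates are thus admissible and (B.1) is $O(\sqrt r)$.

For $\rho<1$, take $s_q=\lceil C_1\log T\rceil$ and $s_{i-1}=\lceil C_1\log s_i\rceil$ for $i=q,\dots,2$. Then $s_1\asymp\log_{(q)}T$. Put $r=(s_1/T)^{2\beta/(2\beta+1)}$ and $l_i=s_i/(Tr)$, so that $l_i^\beta=\sqrt r\,(s_i/s_1)^\beta$. For large $C_1$, we have $a_{s_q}\le T^{-1}$ and $\bar a_{s_{i-1}}\le s_i^{-\beta}$ for $i\ge2$. The candidates are admissible, and (B.1) is again $O(\sqrt r)$. In both cases the weights lie in $\mathcal W(q-1)\subset\mathcal W(\nu)$. ∎

**Minimax upper bounds (Theorems 1 and 4).** Let $\rho=1$, and put $d_{im}=2^{-i\alpha-m\beta}$ and $e_{im}=(2^{i+m}/T)^{1/2}$. Lemma A.3 gives

$$\|\Box_{im}\overline{\mathbf A}\|\le Cd_{im},\qquad\sum_{i,m}\Box_{im}\overline{\mathbf A}=\mathbf A(1).$$

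An inadmissible cell has $2^{2i+m}>T/\log^3T$. With $\epsilon=\min(\alpha/2-1/4,\beta)>0$, such a cell satisfies

$$d_{im}/e_{im}\le\sqrt T\,(2^{2i+m})^{-1/2-\epsilon}<1 .$$

Hence all cells in $\mathcal I=\{(i,m):d_{im}\ge e_{im}\}$ are admissible. By Lemma A.4, the root risk of $\widehat\mu_{\mathcal I}$ is at most $CU(0)$, where

$$U(\ell)=\sum_{i,m}\min\Big[d_{im},\ \{(2^i+\ell)2^m/T\}^{1/2}\Big].$$

For fixed $i$, the sum over $m$ is at most

$$C\min\Big[2^{-i\alpha},\ 2^{-i\alpha/(2\beta+1)}\{(2^i+\ell)/T\}^{\beta/(2\beta+1)}\Big].$$

Use the first bound when $2^i>T^{1/(2\alpha+1)}$ and the second otherwise. This gives

$$U(\ell)\le C\Big[T^{-\frac\alpha{2\alpha+1}}+(\ell/T)^{\frac\beta{2\beta+1}}+T^{-\frac\beta{2\beta+1}}\sum_{2^i\le T^{1/(2\alpha+1)}}2^{\frac{i(\beta-\alpha)}{2\beta+1}}\Big]. \tag{B.3}$$

The last term is $O(T^{-\gamma/(2\gamma+1)})$ if $\alpha\ne\beta$, and has an extra factor $\log T$ if $\alpha=\beta$. This proves the upper bounds of Theorem 1. A class with $\rho<1$ lies in $\mathcal M(\beta+1,\beta,1,L')$ for some $L'$, which gives the minimax upper bound of Theorem 4. ∎

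**Proof of Theorem 3(i).** Every class in the statement lies in $\mathcal M(\alpha_0,1/2,1,L)$. Apply Lemma A.4 to that class. It gives $\lambda_0$ such that, for $\lambda\ge\lambda_0$ and outside an event of probability $T^{-4}$,

$$\|\Box_{im}(\widehat{\mathbf A}-\overline{\mathbf A})\|\le\lambda_{im}/2\quad\text{for all admissible cells.}$$

When these inequalities hold, an admissible cell with $\|\Box_{im}\overline{\mathbf A}\|\le\lambda_{im}/2$ is discarded, and one with $\|\Box_{im}\overline{\mathbf A}\|>3\lambda_{im}/2$ is kept. A kept cell contributes $\{\Box_{im}(\widehat{\mathbf A}-\overline{\mathbf A})\}'\mathbf z_T=O_L(e_{im})$ to the forecast error. A discarded cell contributes $-(\Box_{im}\overline{\mathbf A})'\mathbf z_T=O_L(\|\Box_{im}\overline{\mathbf A}\|)$.

So each admissible cell contributes at most $C\min(d_{im},\lambda_{im})$ in $L^2$ on this event. The same holds for inadmissible cells, because $d_{im}<e_{im}$ there. The total is at most $CU(\log T)$.

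The absolute forecast error is always bounded by $\|\mu_T\|+\sum\|\Box_{im}\widehat\mu\|=O_L(\log^2T)$. The exceptional event therefore adds $O(T^{-2}\log^4T)$ to the risk. Now apply (B.3). ∎

# Appendix C: Lower bounds

Let $\iota$ be the first unit vector in $\mathbb R^K$. All models in this appendix have standard Gaussian innovations, $\omega=I$ and $A_j(\tau)=\vartheta_j(\tau)\iota\iota'$, with $\vartheta_j(\tau)=0$ for $\tau\le1/2$ or $j>T/4$. We call them *scalar models*. By (A.1) and a Neumann series, a scalar model lies in $\mathcal M$ whenever $\|(A_j)\|_*$ is below a small constant. A subscript 1 denotes the first coordinate.

Fix a smooth nondecreasing function $\chi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. For a constant $N\ge1$ and $0<l'\le1/2$, put

$$\phi_{l'}(\tau)=\chi\Big(\frac1N\log\frac{l'}{1-\tau}\Big),\qquad\phi_{l'}(1)=1 .$$

This function takes values in $[0,1]$, vanishes for $\tau\le1-l'$, and has $\|\phi_{l'}\|_\beta\le C_N(l')^{-\beta}$. We take $N=1$ except in the proof of the budget bounds.

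For a candidate bandwidth $l$, let $M_n=\sum_{t<T}k_tb(v_t)b(v_t)'$, and let $k_t^*$ be the first entry of $k_tM_n^{-1}b(v_t)$. Then $\sum_tk_t^*=1$ and $|k_t^*|\le C/n$. Define $\kappa(l,l')=\sum_tk_t^*\phi_{l'}(\tau_t)$. Since $|\phi_{l'}(\tau_t)-\phi_{l'}(1-l)|\le C|\log v_t|/N$ and $n^{-1}\sum_{0<v_t\le1}|\log v_t|\le1$,

$$-C/N\le\kappa(l,l')\le1+C/N. \tag{C.a}$$

Let $\partial_{j,l'}$ denote the derivative at $x=0$ when $\vartheta_j$ is replaced by $\vartheta_j+x\phi_{l'}$. The corresponding score of the observed sample is

$$\xi_j=\sum_{t<T}\phi_{l'}(\tau_t)\,y_{t-j,1}u_{t,1}.$$

**Lemma C.1.** *In a scalar model in $\mathcal M$, let $J\subset\{1,\dots,s\}$ with $s^2\le Tl'$. Then $W=\sum_{j\in J}\xi_jy_{T-j,1}$ satisfies $\mathbb EW^2\le CsTl'$, with $C$ independent of $N$.*

*Proof.* Let $V$ have entries $\xi_j$, $j\in J$, and let $V^\circ$ omit the terms with $t>T-2s$. All terms have mean zero. By (A.2), $V^\circ=O_L(\sqrt{sTl'})$ and $V-V^\circ=O_L(s)$. Apply Lemma A.1(iii). ∎

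The next lemma gives the response of a candidate to a change in one coefficient. It remains accurate when the candidate's sampling error is much larger than the coefficients.

**Lemma C.2.** *Consider scalar models in $\mathcal M$ with $\sum_j\sup_\tau|\vartheta_j(\tau)|\le\epsilon_T\to0$. Uniformly over these models, admissible $(s,l)$, lags $j,j'\le T/4$ and $l'\le1/2$,*

$$\partial_{j,l'}\mathbb E\{\widehat\mu_1(s,l)\,y_{T-j',1}\}=\mathbb I(j=j'\le s)\,\kappa(l,l')+o(1).$$

*Proof.* The case $s=0$ is trivial. For $s\ge1$, a dot denotes $\partial_{j,l'}$ with the innovations held fixed. The ridge makes the forecast and its derivative polynomially bounded in the innovations, so differentiation commutes with expectation.

We have $\|\mathcal B-I\|_{\rm op}=O(\epsilon_T)$ and $\dot{\mathcal B}=\mathcal B\mathcal D\mathcal B$, where $\mathcal D$ has blocks $\phi_{l'}(\tau_t)\iota\iota'$ at $(t,t-j)$. So the covariance operator of $y$ is $I+O(\epsilon_T)$, and its derivative is $\mathcal D+\mathcal D'+O(\epsilon_T)$.

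Put $G^e=\mathbb E\widehat G$, $g^e=\mathbb E\widehat g$ and $\Theta^e=(G^e)^{-1}g^e$. In operator norm, $G^e=M_n\otimes I+o(1)$, $g^e=o(1)$ and $\dot G^e=O(1)$. Also

$$\dot g^e=\mathbb I(j\le s)\sum_tk_t\phi_{l'}(\tau_t)\,b(v_t)\otimes\mathbf e_j\iota'+o(1),$$

where $\mathbf e_j$ selects the first variable at lag $j$. Hence $\Theta^e=o(1)$ and $\dot\Theta^e=O(1)$, and the level part of $\dot\Theta^e$ is $\mathbb I(j\le s)\kappa(l,l')\mathbf e_j\iota'+o(1)$.

Write $\widehat\Theta-\Theta^e=\widehat G^{-1}\zeta^e$ with $\zeta^e=(\widehat g-g^e)-(\widehat G-G^e)\Theta^e$. Every entry of $\zeta^e$ and $\dot\zeta^e$ is a sum of boundedly many forms of the type in (A.2). In each, one factor is a coordinate of $x_t$ or $\dot x_t$, and the other has bounded variance. So both matrices are $O_L(\sqrt{s/n})$. Likewise $\|\dot{\widehat G}\|_{\rm op}=O_L(1+s/\sqrt n)=O_L(1)$. By Lemma A.4, $\widehat G^{-1}\zeta^e$ and its derivative are therefore $O_L(\sqrt{s/n})$.

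Both $P_s\mathbf z_T$ and $P_s\dot{\mathbf z}_T$ are $O_L(\sqrt s)$, and $s/\sqrt n\to0$. It follows that, in $L^2$,

$$\widehat\mu_1=o(1),\qquad\dot{\widehat\mu}_1=\mathbb I(j\le s)\,\kappa(l,l')\,y_{T-j,1}+o(1).$$

The product rule and $\mathbb Ey_{T-j,1}y_{T-j',1}=\mathbb I(j=j')+o(1)$ complete the proof. ∎

**Budget lower bounds (Theorems 2 and 4).**

*Step 1: the least favourable model.* We choose $r$ of the order of the claimed rate, odd lags $1=j_1<\dots<j_{q+1}\le T/4$, and bandwidths $l_1,\dots,l_q\le l_{q+1}=1/2$, such that

$$j_{i+1}\ge2j_i,\quad j_{i+1}^2\le Tl_i,\quad j_{i+1}\asymp rTl_i\quad(i\le q),\qquad a_{j_i}l_i^\beta\ge c\sqrt r\quad(i\le q+1). \tag{C.b}$$

For $\rho=1$, take $r$ and $l_i$ from (B.2), and let $j_{i+1}$ be the least odd integer not below $\sigma_i$.

For $\rho<1$, let $j_{q+1}$ be the largest odd integer below $c_1\log T$. For $i=q,\dots,2$, let $j_i$ be the largest odd integer below $c_1\log j_{i+1}$. Put $r=(j_2/T)^{2\beta/(2\beta+1)}$ and $l_i=j_{i+1}/(Tr)$, so that $l_i^\beta=\sqrt r\,(j_{i+1}/j_2)^\beta$. For small $c_1$, we have $a_{j_{q+1}}\ge\sqrt r$. For $2\le i\le q$, we have $a_{j_i}\ge j_{i+1}^{-\beta/2}$ and $j_2\le j_{i+1}^{1/2}$. These bounds give (C.b).

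Let $\theta=\delta\sqrt r$. Set $\vartheta_{j_i}=\theta\phi_{l_i}$ for $i\le q+1$, and let all other coefficients vanish. By (C.b), $\|(A_j)\|_*\le C_N\delta$, so the model lies in $\mathcal M$ if $\delta$ is small given $N$. Suppose that some $\mathbf w\in\mathcal W(\nu)$ has

$$R_T(\widehat\mu(\mathbf w))\le\delta^2\theta^2 \tag{C.c}$$

in this model. We derive a contradiction. The constants $C$ below do not depend on $N$ or $\delta$. Since $\sum|w_{s,l}|\le1+2\nu$, the error terms in Lemma C.2 remain $o(1)$ after averaging.

*Step 2: the average must respond at each active lag.* Under white noise, the map $y_t\mapsto(-1)^ty_t$ preserves the law of the data. It multiplies every candidate forecast by $(-1)^T$. As $j_i$ is odd, $\widehat\mu_1(s,l)y_{T-j_i,1}$ changes sign and so has mean zero.

Integrate Lemma C.2 along the segment from white noise to our model. This gives

$$\mathbb E\{\widehat\mu_1(\mathbf w)y_{T-j_i,1}\}=\theta\Big\{\sum w_{s,l}\,\mathbb I(s\ge j_i)\kappa(l,l_i)+o(1)\Big\}.$$

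On the other hand, $\mathbb E(\mu_{T,1}y_{T-j_i,1})=\theta\{1+o(1)\}$. By (C.c) and Cauchy–Schwarz,

$$\sum w_{s,l}\,\mathbb I(s\ge j_i)\kappa(l,l_i)\ge1-C\delta-o(1),\qquad i\le q+1. \tag{C.d}$$

*Step 3: the response must disappear before the next active lag.* For $i\le q$, let $J_i$ be the set of integers in $(j_{i+1}/2,j_{i+1}]$. Let $H_i(s)$ be the fraction of $J_i$ not exceeding $s$. Take $W$ from Lemma C.1 with $J=J_i$ and $l'=l_i$. The score identity and Lemma C.2 give

$$\mathbb E\{\widehat\mu_1(\mathbf w)W\}=\sum_{j\in J_i}\partial_{j,l_i}\mathbb E\{\widehat\mu_1(\mathbf w)y_{T-j,1}\}=|J_i|\Big\{\sum w_{s,l}H_i(s)\kappa(l,l_i)+o(1)\Big\}.$$

By (C.c), $\widehat\mu_1(\mathbf w)$ has $L^2$ norm at most $C\theta$. Cauchy–Schwarz, Lemma C.1 and (C.b) then yield

$$\sum w_{s,l}H_i(s)\kappa(l,l_i)\le C\theta\sqrt{Tl_i/j_{i+1}}+o(1)\le C\delta+o(1). \tag{C.e}$$

*Step 4: counting the weight.* Put $H_{q+1}=0$ and

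$$F(s,l)=\sum_{i=1}^{q+1}\{\mathbb I(s\ge j_i)-H_i(s)\}\,\kappa(l,l_i).$$

For $i\le q$, we have $\mathbb I(s\ge j_i)\ge H_i(s)\ge\mathbb I(s\ge j_{i+1})$. So the terms in braces are nonnegative and sum to at most one. By (C.a), $-C/N\le F\le1+C/N$. The positive weights total at most $1+\nu$. Combining this with (C.d) and (C.e),

$$q+1-C\delta-o(1)\le\sum w_{s,l}F(s,l)\le1+\nu+C/N .$$

Since $q>\nu$, this fails when $N$ is large and then $\delta$ is small. Hence every $\mathbf w\in\mathcal W(\nu)$ has risk above $\delta^4r$ in this one model. Together with Appendix B and $\sup\inf\le\inf\sup$, this proves Theorem 2 and the budget statement of Theorem 4. ∎

**Minimax lower bounds (Theorems 1 and 4).** We adapt the van Trees argument (Gill & Levit, 1995) to a target that depends on the data. Take $(s,l')=(1,T^{-1/(2\beta+1)})$. If $\rho=1$, consider also $(s,l')=(\lceil T^{1/(2\alpha+1)}\rceil,1/2)$.

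Let $\vartheta_j=\theta_j\phi_{l'}$ for $j\in J=\{s,\dots,2s-1\}$. The $\theta_j$ are independent with density $\varpi(x)=\bar\theta^{-1}\cos^2\{\pi x/(2\bar\theta)\}$ on $[-\bar\theta,\bar\theta]$, where $\bar\theta=\delta(Tl')^{-1/2}$. In both cases $\|(A_j)\|_*\le C\delta$, so these models lie in $\mathcal M$ for small $\delta$.

Write $z_j=y_{T-j,1}$, so that $\mu_{T,1}=\sum_J\theta_jz_j$. Put $Z=\sum_Jz_j\{\xi_j+(\log\varpi)'(\theta_j)\}$. For a forecast with finite Bayes risk, integration by parts in each $\theta_j$, with the data fixed, gives

$$\mathbb E\{(\widehat y_1-\mu_{T,1})Z\}=\sum_J\mathbb Ez_j^2\ge s .$$

The density $\varpi$ has Fisher information $\pi^2/\bar\theta^2$. Conditioning on the $\theta_j$ and using Lemmas C.1 and A.1(i), we get $\mathbb EZ^2\le C(sTl'+s/\bar\theta^2)\le C_\delta sTl'$. The Bayes risk is therefore at least $cs/(Tl')$. The two choices give $cT^{-2\beta/(2\beta+1)}$ and $cT^{-2\alpha/(2\alpha+1)}$. ∎

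**Proof of Theorem 3(ii).** Let $l'=(\log T/T)^{1/(2\beta+1)}$ and $\theta=\delta(l')^\beta$. Let $\mathbb P_1$ be the scalar model with $\vartheta_1=\theta\phi_{l'}$ and no other lags. It lies in $\mathcal M$ for small $\delta$. Let $\mathbb P_0$ be white noise. Under $\mathbb P_1$, the log likelihood ratio is

$$\theta\xi_1+\tfrac12\theta^2\sum_{t<T}\phi_{l'}(\tau_t)^2y_{t-1,1}^2 .$$

Since $\theta^2Tl'=\delta^2\log T$, (A.2) shows that this is at most $\delta^2\log T$ with probability tending to one. For the event $E=\{|\widehat y_1|>\theta/2\}$, it follows that

$$\mathbb P_1(E)\le T^{\delta^2}\mathbb P_0(E)+o(1)\le CT^{\delta^2-\kappa}\theta^{-2}+o(1),$$

which tends to zero for small $\delta$. Under $\mathbb P_1$, $|\mu_{T,1}|=\theta|y_{T-1,1}|$ exceeds $\theta$ with probability bounded away from zero. So the risk is at least $c\theta^2$. ∎

**Proof of Proposition 1.** Take $r,l_1,j_2$ from (C.b) with $q=1$. Let $\theta=\delta\sqrt r$ and $n=Tl$. We use scalar models with one active lag, of amplitude $\theta$. Put $G^0=M_n\otimes I$, so that

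$$\widehat\Theta=(G^0)^{-1}\widehat g-(G^0)^{-1}(\widehat G-G^0)\widehat\Theta .$$

The entrywise bounds in the proof of Lemma A.4 hold for all admissible $s$ at once, with probability tending to one. Also $\|\mathbb E\widehat G-G^0\|_{\rm op}+\|\mathbb E\widehat g\|\le C\theta$. On that event, $\widehat\Theta$ and every row of $\widehat G-G^0$ have norm at most $C(\theta+\sqrt{s\log T/n})$. By (2.3), every entry of the last term in the display is then $O(\theta^2)+o(n^{-1/2})$.

Hence the $(1,1)$ entry of the averaged estimate of $A_j(1)$ is

$$\bar w_j\{V_j+O(\theta^2)+o(n^{-1/2})\},\qquad V_j=\sum_tk_t^*y_{t-j,1}y_{t,1}, \tag{C.f}$$

uniformly in $j$. Here $\bar w_j=\sum_{s\ge j}\widehat w_s$ lies in $[0,1]$ and is nonincreasing in $j$. Let $D$ be a large constant.

Suppose $l\ge Dl_1$, and take $\vartheta_1=\theta\phi_{l_1}$. Then $|\mathbb EV_1|\le C\theta/D$. Also $V_1-\mathbb EV_1=O_L(n^{-1/2})$, and $n\theta^2\ge cj_2\to\infty$. By (C.f), the error at lag one exceeds $\theta/2$ with probability tending to one.

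Suppose $l<Dl_1$, and take $\vartheta_{j_2}=\theta\phi_{1/2}$. If $(j_2,l)$ is inadmissible, the error at lag $j_2$ is $\theta$. Otherwise $\theta^4n\le Crj_2\to0$, so the remainder in (C.f) is $o(n^{-1/2})$.

For $j<j_2$, the variables $y_{t,1}$ and $y_{t-j,1}$ are independent, so $\mathbb EV_j=0$. By (A.2), $V_j=O_L(n^{-1/2})$, and $V_j$ differs from $\sum_tk_t^*u_{t-j,1}u_{t,1}$ by $O_L(\theta n^{-1/2})$. The latter sum has variance $\sum_t(k_t^*)^2\ge1/n$. The Paley–Zygmund inequality therefore gives $\sum_{j<j_2}V_j^2\ge cj_2/n$ with probability bounded away from zero. Moreover $V_{j_2}=O_L(\theta+n^{-1/2})$.

With probability bounded away from zero, the loss is thus at least

$$c\,\bar w_{j_2}^2\,j_2/n+\{\theta-C\bar w_{j_2}(\theta+n^{-1/2})\}_+^2\ \ge\ c\min(\theta^2,\ j_2/n,\ j_2\theta^2)\ \ge\ cr .$$

Both cases give the stated bound. ∎
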